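# SHARP ENSEMBLE BOUNDS FOR CANCELLING ORDER EFFECTS IN SMOOTH CAUSAL TRANSFORMERS WITHOUT POSITIONAL ENCODINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal transformer gives different answers for different orderings of the same $k$ demonstrations, and a common remedy is to combine several of those answers. We determine how many are needed. We treat networks of fixed depth $L\ge2$ and any width, with bounded smooth layers and no positional encodings. Error is the squared distance to the mean output over all $k!$ orderings. In the worst case, $m$ independent shuffles leave error $\Theta(1/(mk))$. For $m\le k/(8\ln^2k)$, we prove that the best average of $m$ orderings has worst-case error
$$\frac{\exp\big(-(\kappa_Lm)^{1/(L-1)}\big)}{k}+\frac1{mk^2},\qquad \kappa_L=\Big\lfloor\frac{L-1}2\Big\rfloor!\,\Big\lceil\frac{L-1}2\Big\rceil!,$$
up to powers of $\ln k$. Thus $(1+o(1))(\ln k)^{L-1}/\kappa_L$ orderings are necessary and sufficient to reach error $k^{-2+o(1)}$, whereas independent shuffles need $k^{1-o(1)}$. The orderings in the upper bound are drawn without seeing the network or the prompt. The lower bound holds for single-head linear attention of width $O(Lk)$, even when the orderings are chosen with full knowledge of both. If negative weights are allowed, $2L+1$ orderings suffice and $L-1$ do not. The main tool is a coupling of truncated exponential variables whose first $L-1$ power sums are all constant, with an asymptotically optimal truncation level.

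## 1 INTRODUCTION

In-context learning (ICL) is sensitive to the order of the demonstrations (Lu et al., 2022). Anonymous (2027) traces this sensitivity to the causal mask. For prefix-normalized linear attention, that paper bounds the influence of slot $p$ by an amplification factor $W(p,k,L)$, and it selects the single ordering that minimizes the resulting stability certificate. It leaves open how much of the ordering effect itself can be removed, with one ordering or with several.

We answer this question for long prompts. To first order, a slot acts on the output through the $L-1$ powers of $\ln(k/p)$. An ensemble therefore cancels the leading effect if each demonstration's slots form a quadrature rule for these powers. The difficulty is that every ordering must put some demonstration in every slot. A demonstration in a very early slot gains more influence than the other $m-1$ orderings can take away. We show that this is the only first-order obstruction, and that it sets the threshold
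$$m^\star=\frac{(\ln k)^{L-1}}{\lfloor (L-1)/2\rfloor!\,\lceil (L-1)/2\rceil!}.\tag{1}$$
At fixed depth and norm bounds, the amplification ratio $W(1,k,L)/W(k,k,L)$ is $\Theta((\ln k)^{L-1})$. Up to a constant, that ratio is therefore the number of forward passes that must be averaged to undo the mask.

The table gives the worst-case picture for smooth networks of fixed depth without positional encodings, as $k\to\infty$.

| Method | Orderings needed for squared error $k^{-2+o(1)}$ |
|---|---|
| Any rule that selects one ordering | unattainable: error $\Omega(1/k)$ |
| Average of independent shuffles | $k^{1-o(1)}$ |
| Best average | $(1+o(1))\,m^\star$ |
| Best combination with real weights | between $L$ and $2L+1$ |

**Contributions.** For this class we prove (i) a dimension-free expansion of the output into $L-1$ position factors (§4.1); (ii) the range in which exponential variables can be coupled to have constant power sums (§4.2); (iii) upper and lower bounds for averaging that match up to logarithms (§4.3); and (iv) bounds within a factor of about two on the number of orderings needed with real weights (§4.4). For a two-layer model of noiseless regression, these ensembles improve the rate of the prediction risk itself (§5).

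## 2 Related Work

**Position-dependent influence.** Chowdhury (2026) computes the powers of the prefix-averaging matrix and their logarithmic limits. Lemma 9 is a probabilistic form of that computation. Xiang (2026) shows that uniform attention attains these logarithmic powers, and our main hard instance is a version of that paper's relay model. Duerinckx et al. (2026) obtain the first correction to the mean-field limit for causal attention dynamics on the circle. Proposition 1 is a linearization of the same kind, for a fixed set of shuffled demonstrations in any dimension.

**Averaging over orderings.** Random permutations underlie sampled Janossy pooling (Murphy et al., 2019) and permutation self-consistency (Tang et al., 2024). Lomelí et al. (2019) pair each ordering with its reverse. Mitchell et al. (2022) use kernel herding to obtain a faster polynomial rate in $m$. Yuan & Yuan (2026) and Fitas (2026) study rotations, reversals and balanced designs for language models. We know of no earlier matching bounds for ensembles of deep causal networks.

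**Couplings and quadrature.** The degree-one case of Definition 3 is complete mixability. Wang & Wang (2011) characterize it for monotone densities, which covers Theorem 4 at $L=2$. Haber (1969) constructs equal-weight stochastic quadrature formulas of degree up to three. Node-dependent weights give high degree (Migliorati & Nobile, 2022), but they are unavailable here because all demonstrations in an ordering share one weight. Testing a rule on a nonnegative polynomial and correcting moments by moving a few nodes are classical devices in equal-weight quadrature (see Peled, 2010). Our real-weight scheme writes a centered vector as a difference of two equidistributed ones, an idea from Kwapień (1984) and Ber et al. (2023).

## 3 Preliminaries and Problem Formulation

**Model and prompt.** An ordering $\sigma\in\mathfrak S_k$ sets $h_p^{(0)}=z_{\sigma(p)}$ for $p\le k$. The query occupies slot $k+1$. The layers and the output are
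$$M_t^{(l)}=\frac1t\sum_{s\le t}\Psi_l\big(h_s^{(l-1)}\big),\qquad h_t^{(l)}=\Phi_l\big(h_t^{(l-1)},M_t^{(l)}\big),\qquad f(\sigma)=h_{k+1}^{(L)}.\tag{2}$$
Here $\Psi_l:\mathcal H_{l-1}\to\mathcal M_l$ and $\Phi_l:\mathcal H_{l-1}\times\mathcal M_l\to\mathcal H_l$. The sets $\mathcal H_l,\mathcal M_l$ are convex subsets of Hilbert spaces, and all inputs lie in $\mathcal H_0$. The network is *$K$-smooth* if these sets lie within distance $K$ of the origin and the maps are $C^2$ near their domains, with first and second derivatives bounded by $K$ on those domains.

**Attention layers.** The linear attention of Anonymous (2027) is the case $\Psi(h)=(W_Vh)(W_Kh)^\top$ and $\Phi(h,M)=h+MW_Qh$.

For softmax, let $\chi(u)=(u^{\otimes r}/\sqrt{r!})_{r\ge0}$, so that $\langle\chi(u),\chi(u')\rangle=e^{\langle u,u'\rangle}$. Take $\Psi(h)=(1,W_Vh)\otimes\chi(W_Kh)$, and let $\mathcal M_l$ be the convex hull of its image. Attention is then a ratio whose denominator is bounded below on the domain.

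In both cases $K$ depends only on the depth, the input norm and the spectral norms of the weights. A fixed number of heads and smooth tokenwise blocks can be absorbed into $\Psi_l$ and $\Phi_l$.

**Ensembles.** An ensemble outputs $F=\sum_{i=1}^mw_if(\sigma_i)$, where $\sum_iw_i=1$. It is an *average* if every $w_i\ge0$. It is *blind* if the law of its orderings and weights depends only on $(k,m,L)$. Its *order error* is
$$\mathbb E\|F-\bar f\|^2,\qquad \bar f:=\frac1{k!}\sum_\sigma f(\sigma).$$
The expectation is over the ensemble alone, with the prompt fixed.

**Notation.** Throughout, $k\ge4$, $L\ge2$ and $H_k=\sum_{p\le k}1/p\le2\ln k$. We set
$$n=L-1,\qquad \kappa_L=\lfloor n/2\rfloor!\,\lceil n/2\rceil!,\qquad t_m=(\kappa_Lm)^{1/n},\qquad \phi(x)=(x,\dots,x^n).$$
Let $\mu$ be the standard exponential law, and let $\mu_T$ be $\mu$ conditioned on $[0,T]$. We write $\nu(g)=\int g\,d\nu$, and $|\cdot|$ is the maximum norm on $\mathbb R^n$. Constants $c,C>0$ depend only on $L$ and $K$. The notation $\tilde O,\tilde\Theta$ also hides powers of $\ln k$.

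**Problem.** Determine $\mathcal E(m,k)$, the least worst-case order error of a blind average of at most $m$ orderings. The worst case ranges over all $K$-smooth depth-$L$ networks and all prompts.

## 4 Coupled Ordering Framework

### 4.1 Priority Expansion

Give demonstration $j$ an independent priority $X_j\sim\mu$, and sort by decreasing priority. The resulting $\sigma$ is uniform, and the priority in slot $p$ is close to $\ln(k/p)$. Let $f^\circ$ be the *unmasked* output, obtained when every average in (2) runs over all $k$ demonstrations.

**Proposition 1 (Priority Expansion).** *For every $K$-smooth network and prompt, there are vectors $v_{r,j}$ with $\|v_{r,j}\|\le C$ and $\sum_jv_{r,j}=0$ such that*
$$\mathbb E\Big\|f(\sigma)-f^\circ-\frac1k\sum_{j=1}^k\sum_{r=1}^nX_j^r\,v_{r,j}\Big\|^2\le\frac{C(\ln k)^{4L}}{k^2}.$$
*In particular, $\|\bar f-f^\circ\|\le C(\ln k)^{2L}/k$.*

The proof is in Appendix A. To build an ensemble, take a random vector $(X_1,\dots,X_m)$ whose coordinates all have law $\mu$. Give each demonstration an independent copy, and let $\sigma_i$ sort by coordinate $i$.

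**Corollary 2 (From Couplings to Ensembles).** *For fixed real weights summing to one, this ensemble has $\mathbb EF=\bar f$ and*
$$\mathbb E\|F-\bar f\|^2\le\frac{C\delta}k+\frac{C\|w\|_1^2(\ln k)^{4L}}{k^2},\qquad\delta:=\mathbb E\Big|\sum_iw_i\phi(X_i)-\mu(\phi)\Big|^2.$$

*Proof.* Each $\sigma_i$ is uniform, so $\mathbb EF=\bar f$ and the order error is at most $\mathbb E\|F-f^\circ\|^2$. Apply Proposition 1 to each ordering. Since $\sum_jv_{r,j}=0$, we may subtract $\mu(x^r)$ from the coefficient of every $v_{r,j}$. The terms belonging to different demonstrations are then independent and centered, which gives $C\delta/k$. Minkowski's inequality bounds the remainders. ∎

### 4.2 Couplings with Constant Power Sums

**Definition 3 (Mixability).** *A law $\pi$ is $m$-mixable to degree $n$ if there are $X_1,\dots,X_m$, each of law $\pi$, with $\frac1m\sum_i\phi(X_i)=\pi(\phi)$ almost surely.*

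**Theorem 4 (Mixability Range).** *For each $n\ge1$ there is a constant $a$ such that the following holds for all sufficiently large $m$. The law $\mu_T$ is $m$-mixable to degree $n$ at $T=t_m-a\ln m$, and it is not $m$-mixable to degree $n$ for any $T>t_m+a$.*

*Proof sketch (Appendix B).* A law on $[0,\infty)$ that shares its first $n-1$ moments with $\mu$ can lower the $n$-th moment by at most $\kappa_L$. Hence $m-1$ companions can offset a node at $x$ only up to $x^n\approx\kappa_Lm$. We attain this limit by placing the companions near a Gauss or Gauss–Radau rule. A separation argument then couples all the remaining mass exactly.

### 4.3 Optimal Averaging

**Theorem 5 (Optimal Averaging).**

*(i) For every $m$ there is a blind equal-weight average of at most $m$ orderings such that, for every $K$-smooth depth-$L$ network and every prompt,*
$$\mathbb E\|F-\bar f\|^2\le C\Big(\frac{m^Ce^{-t_m}}k+\frac{(\ln k)^{5L}}{mk^2}\Big).$$

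*(ii) Let $m\le k/(8\ln^2k)$. There are a depth-$L$ single-head linear attention network of width $O(Lk)$, with spectral norms at most $1$, and a prompt with token norms at most $\sqrt2$, on which every average of $m$ orderings satisfies*
$$\|F-\bar f\|^2\ge c\Big(\frac{e^{-t_m}}{m^2k}+\frac1{mk^2}\Big).$$

The proof is in Appendix C. At $m=1$, part (ii) applies to every rule that selects one ordering, including low-sensitivity-first. It also shows that one shuffle can have variance $\Omega(1/k)$. Independent shuffles therefore have worst-case error $\Theta(1/(mk))$.

**Corollary 6 (Threshold).** *Fix $L$, and fix $K$ large enough in terms of $L$. For $m\le k/(8\ln^2k)$,*
$$\mathcal E(m,k)=\tilde\Theta\Big(\frac{e^{-t_m}}k+\frac1{mk^2}\Big).$$
*If $\alpha>0$ is fixed and $m\sim(\alpha\ln k)^{L-1}/\kappa_L$, then $\mathcal E(m,k)=k^{-1-\min(\alpha,1)+o(1)}$.*

*Proof.* If $t_m\le2\ln k$, all powers of $m$ are polylogarithmic in $k$. Otherwise $m^Ce^{-t_m}\le C'/(mk)$, and the second term controls both bounds. The last claim follows from $t_m\sim\alpha\ln k$. ∎

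### 4.4 When Negative Weights Are Allowed

The obstruction in Theorem 5(ii) uses positivity. If two early appearances of a demonstration can cancel, the required number of orderings stops growing with $k$.

**Theorem 7 (Real Weights).**

*(i) There is a blind ensemble of $2L+1$ orderings, with $\|w\|_1\le C(\ln k)^{L-1}$, whose order error is at most $C(\ln k)^{6L}/k^2$ for every $K$-smooth depth-$L$ network and every prompt.*

*(ii) For all sufficiently large $k$, there are a network and a prompt of the type in Theorem 5(ii) on which every ensemble of at most $L-1$ orderings, with arbitrary real weights, has $\|F-\bar f\|^2\ge c/k$.*

The proof is in Appendix D.

**Remark 1 (Width).** Large width is what defeats orderings chosen with knowledge of the prompt. For blind ensembles, width $L+2$ already gives Theorem 7(ii) and the lower bound of Corollary 6 for $\alpha<1$ (Appendix C).

**Remark 2 (Positional Encodings).** Some restriction on positional information is necessary. If $\Psi$ may depend arbitrarily on the slot, one layer can force every average to have error at least $\frac1k(\frac1m-\frac1k)$ (Appendix C).

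## 5 APPLICATION TO REGRESSION

Consider a noiseless version of the regression task in Anonymous (2027). Fix $d\ge2$, a task vector $\theta\ne0$ and a unit query $x$. Draw $x_1,\dots,x_k$ independently and uniformly from $\mathbb S^{d-1}$, and set $y_j=\langle\theta,x_j\rangle$. Use two causal gradient-descent layers (von Oswald et al., 2023; Ding et al., 2024),
$$y_t\leftarrow y_t-\frac dt\sum_{s\le t}\langle x_t,x_s\rangle y_s.$$
The query starts with label zero, and the prediction is the negative of its final label. Constants in this section depend on $d,\theta,x$.

**Corollary 8 (Prediction Risk).** *For large $k$, the average of $m$ independent shuffles has risk $\mathbb E(F-\langle\theta,x\rangle)^2\ge c/(mk)$. A blind average of $\lceil\ln k\rceil$ coupled orderings has risk $\tilde O(k^{-2})$, and so does a blind real-weight ensemble of five orderings.*

*Proof.* Put $\hat S=\frac dk\sum_jx_jx_j^\top$. Then $f^\circ-\langle\theta,x\rangle=-x^\top(I-\hat S)^2\theta$, which has mean square $O(k^{-2})$. Proposition 1 and Theorems 5(i) and 7(i) give the upper bounds.

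For the lower bound, formula (5) in Appendix A gives $v_{1,j}=-x^\top\hat S(d\,x_jx_j^\top-\hat S)\theta$. Hence
$$\mathbb E\,\frac1k\sum_jv_{1,j}^2\ \longrightarrow\ \operatorname{Var}\big(d\langle x,x_1\rangle\langle x_1,\theta\rangle\big)>0.$$
By Proposition 1, one shuffle has expected conditional variance at least $c/k$. Independent averaging divides this variance by $m$. ∎

## 6 CONCLUSION

For smooth causal networks without positional encodings, the amplification of early slots determines how fast averaging can remove order effects. The threshold is (1), and real weights reduce the count to $\Theta(L)$.

These are results for fixed depth and long prompts. The constants grow with $L$, and we make no claim about five-shot prompts or pretrained models with positional encodings. Theorem 4 proves that the coupling exists but does not give an efficient sampler. Finding one, and closing the gap between $L$ and $2L+1$, remain open.

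## A Proof of Proposition 1 (Priority Expansion)

We use two lemmas, one on prefix averages and one on sums over a uniform permutation $\sigma$. In this appendix, $\|\cdot\|_q$ is the $L^q$ norm of a random vector.

**Lemma 9 (Slot Moments).** *Let $\mathsf P_{ts}=\mathbf 1[s\le t]/t$. Let $Y_{p,t}=\sum_{s=p}^tE_s/s$, where the $E_s$ are independent with law $\mu$. Then $(Y_{1,t},\dots,Y_{t,t})$ is distributed as $t$ independent exponentials in decreasing order, and*
$$[\mathsf P^{r+1}]_{tp}=\frac{\mathbb EY_{p,t}^r}{t\,r!}\le\frac{H_t^r}t\qquad(p\le t,\ r\ge0).$$

*Proof.* The first claim is the representation of Rényi (1953). Matrix multiplication gives
$$t[\mathsf P^{r+1}]_{tp}=\sum_{p\le s_1\le\dots\le s_r\le t}\frac1{s_1\cdots s_r}\le H_t^r.$$
The sum is the coefficient of $u^r$ in $\prod_{s=p}^t(1-u/s)^{-1}=\mathbb Ee^{uY_{p,t}}$. ∎

**Lemma 10 (Permutation Sums).** *Let $u_j$ and $B(j,j')$ be Hilbert-space vectors of norm at most $1$. Suppose that $\sum_ju_j=0$ and that every row and column of $B$ sums to zero. For real coefficients $a_p,a_{pq}$ and $t\le k$:*

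*(a) $\|\sum_pa_pu_{\sigma(p)}\|_2^2\le2\sum_pa_p^2$;*

*(b) $\|\sum_{p\le t}u_{\sigma(p)}\|_4\le C\sqrt t$;*

*(c) $\|\sum_{p\ne q}a_{pq}B(\sigma(p),\sigma(q))\|_2^2\le C\sum_{p\ne q}a_{pq}^2$.*

*Proof.* (a) For $p\ne q$, we have $|\mathbb E\langle u_{\sigma(p)},u_{\sigma(q)}\rangle|\le1/(k-1)$. The Gram matrix therefore has absolute row sums at most $2$.

(b) A continuous convex function of a real sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Apply this to the fourth power of the projection on a standard Gaussian vector in the span of the $u_j$, and average over that vector. The fourth moment of the norm is thus at most its value with replacement, which is at most $3t^2$.

(c) Consider the Gram matrix of the random vectors $B_{pq}:=B(\sigma(p),\sigma(q))$. Fix $(p,q)$ and condition on $\sigma(p),\sigma(q)$. There are three kinds of pairs $(p',q')$.

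- Two pairs use the same slots. Their Gram entries are at most $1$ in absolute value.
- $O(k)$ pairs share exactly one slot. The zero row and column sums make the conditional mean of $B_{p'q'}$ at most $2/(k-2)$ in norm.
- $O(k^2)$ pairs are disjoint from $(p,q)$. Put $D=\sum_jB(j,j)$, so that $\|D\|\le k$. The conditional mean of $B_{p'q'}$ is $-D/((k-2)(k-3))+O(k^{-2})$. Also $\mathbb EB_{pq}=-D/(k(k-1))$. These entries are therefore $O(k^{-2})$.

The absolute row sums are bounded, and hence so is the operator norm. ∎

*Proof of Proposition 1. Step 1 (a triangular recursion).* Stack the averages as $M_t=(M_t^{(1)},\dots,M_t^{(L)})$. The states in slot $t$ are functions of that slot's input and of $M_t$. Thus
$$M_t=\frac1t\sum_{s\le t}G_{\sigma(s)}(M_s)\quad(t\le k),\qquad f(\sigma)=g(M_{k+1}).\tag{3}$$
The maps $G_j$ and $g$ do not depend on $\sigma$. Their first two derivatives are bounded by $C$ on the convex set $\prod_l\mathcal M_l$. Block $l$ of $G_j$ depends only on the blocks below $l$.

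Solving block by block gives a unique point $M^\circ=\frac1k\sum_jG_j(M^\circ)$, and $f^\circ=g(M^\circ)$. Put
$$\Delta_t=M_t-M^\circ,\qquad\xi_j=G_j(M^\circ)-M^\circ,\qquad A_j=DG_j(M^\circ),\qquad A=\frac1k\sum_jA_j.$$
Then $\sum_j\xi_j=0$, and every $A_j$ is strictly block lower triangular.

*Step 2 (size of the fluctuation).* By (3),
$$\|\Delta_t^{(l)}\|\le\Big\|\frac1t\sum_{s\le t}\xi_{\sigma(s)}\Big\|+\frac Ct\sum_{s\le t}\sum_{l'<l}\|\Delta_s^{(l')}\|.$$
Lemma 10(b), the bound $\sum_{s\le t}s^{-1/2}\le2\sqrt t$ and induction on $l$ give $\|\Delta_t\|_4\le Ct^{-1/2}$.

*Step 3 (linearization).* Let $\mathsf P$ act on the slot index, and write $\xi_\sigma,A_\sigma$ for the reordered sequences. Taylor's theorem and Step 2 give
$$\Delta=\mathsf P(\xi_\sigma+A_\sigma\Delta+R),\qquad\|R_s\|_2\le C/s.$$
Since $A^L=0$, the sequence $\Lambda=\sum_{r=0}^n\mathsf P^{r+1}A^r\xi_\sigma$ solves $\Lambda=\mathsf P(\xi_\sigma+A\Lambda)$. Subtracting gives
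$$\Delta-\Lambda=\mathsf PA_\sigma(\Delta-\Lambda)+b,\tag{4}$$
where
$$t\,b_t=\sum_{r=0}^n\sum_{p\le s\le t}[\mathsf P^{r+1}]_{sp}\,(A_{\sigma(s)}-A)A^r\xi_{\sigma(p)}+\sum_{s\le t}R_s.$$

The terms with $p=s$ and the remainders contribute at most $CH_k$ in $L^2$. For $p<s$, the kernel $(A_j-A)A^r\xi_{j'}$ is bounded and has zero row and column sums. Its squared coefficients sum to at most $H_k^{2r+1}$ by Lemma 9. Lemma 10(c) therefore gives $\|b_t\|_2\le CH_k^L/t$.

The operator $\mathsf PA_\sigma$ has vanishing $L$-th power. Each application turns a bound $\beta/t$ into $C\beta H_k/t$. Iterating (4) gives $\|\Delta_k-\Lambda_k\|_2\le CH_k^{2L}/k$.

*Step 4 (from slots to priorities).* Define
$$v_{r,j}=Dg(M^\circ)A^r\xi_j/r!.\tag{5}$$
These vectors are bounded and sum to zero over $j$. We have $\|M_{k+1}-M_k\|\le C/k$. Expanding $g$ and using Lemma 9 gives
$$\Big\|f(\sigma)-f^\circ-\frac1k\sum_{r=1}^n\sum_{p=1}^k\mathbb E[Y_{p,k}^r]\,v_{r,\sigma(p)}\Big\|_2\le\frac{CH_k^{2L}}k.$$
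The term $r=0$ vanishes because $\sum_j\xi_j=0$.

The sorted priorities $X_{\sigma(p)}$ have the joint law of the $Y_{p,k}$ and are independent of $\sigma$. By Lemma 10(a), replacing $\mathbb EY_{p,k}^r$ by $X_{\sigma(p)}^r$ costs at most $Ck^{-2}\sum_{r,p}\operatorname{Var}(Y_{p,k}^r)$ in mean square.

The independent-sum representation gives $\|Y_{p,k}-\mathbb EY_{p,k}\|_4\le Cp^{-1/2}$ and $\|Y_{p,k}\|_{4r}\le CH_k$. The mean value theorem and Hölder's inequality then give $\operatorname{Var}(Y_{p,k}^r)\le CH_k^{2r-2}/p$. Summing over $p$ proves the expansion. Taking expectations proves the bound on $\bar f-f^\circ$. ∎

## B Proof of Theorem 4 (Mixability Range)

We first identify the extremal polynomial. We then show how to correct moments exactly and how to couple any law with short support. The tail is handled last.

**Lemma 11 (Extremal Polynomial).** *There is a monic polynomial $Q$ of degree $n$, nonnegative on $[0,\infty)$ and with all roots in an interval $[0,b]$, such that $\mu(Q)=\kappa_L$. There is also a law $\mu_*$ on $[0,b]$ with $\mu_*(\phi)=\mu(\phi)-\kappa_Le_n$.*

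*Proof.* We use standard facts about Laguerre polynomials (Gautschi, 2004). The monic degree-$s$ orthogonal polynomial $\ell_s^{(\beta)}$ for the weight $x^\beta e^{-x}$ has positive roots and squared norm $s!\,(s+\beta)!$. Take $Q=(\ell_s^{(0)})^2$ if $n=2s$, and $Q=x(\ell_s^{(1)})^2$ if $n=2s+1$. Then $\mu(Q)=\kappa_L$.

Let $\mu_*$ be the Gauss rule in the first case and the Gauss–Radau rule in the second. It is a probability measure on the roots of $Q$, and it agrees with $\mu$ up to degree $n-1$. Thus $\mu_*(x^n)-\mu(x^n)=\mu_*(Q)-\mu(Q)=-\kappa_L$. ∎

In particular, $Q(x)\ge(x-b)_+^n$ for $x\ge0$.

The *intensity* of random points $x_1,\dots,x_N$ is the measure $\mathbb E\sum_i\delta_{x_i}$. To prove that $\pi$ is $m$-mixable, it suffices to find $m$ points with intensity $m\pi$ and $\phi$-sum $m\pi(\phi)$, and then shuffle them uniformly.

We will use *stratified sampling*. Let $\lambda$ be a measure of integer mass $N$ on $[0,S]$, where $S\ge1$, with quantile function $q:(0,N)\to[0,S]$. For $U$ uniform on $(0,1)$, the points $q(i-U)$, $1\le i\le N$, have intensity $\lambda$. Each coordinate of $\phi\circ q$ is monotone, so their $\phi$-sum is always within $S^n$ of $\lambda(\phi)$. Write $\mathrm{Leb}$ for Lebesgue measure on $[0,1]$.

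**Lemma 12 (Exact Correction).** *There is a constant $a_0=a_0(n)\ge1$ with the following property. Let $S\ge1$ and $y\in\mathbb R^n$. Let $\lambda$ be a measure of integer mass $N$ on $[0,S]$ with*
$$\lambda\ge D\cdot\mathrm{Leb},\qquad D\ge a_0(S^n+|y|).$$
*Then there are $N$ random points in $[0,S]$ with intensity at most $2\lambda$ and with $\phi$-sum exactly $\lambda(\phi)+y$.*

*Proof.* The map $\Gamma(x_1,\dots,x_n)=\sum_i\phi(x_i)$ has Jacobian determinant $n!\prod_{i<j}(x_j-x_i)$. Fix $x^\circ\in(0,1)^n$ with distinct coordinates. For some $\rho\in(0,1]$, the map $\Gamma$ has a smooth local inverse, with values in $(0,1)^n$, on the cube of radius $2\rho$ around $\Gamma(x^\circ)$.

For $|z|\le\rho$ and $\zeta$ uniform on $[-\rho,\rho]^n$, form a *block* from the $2n$ coordinates of
$$\Gamma^{-1}(\Gamma(x^\circ)+z+\zeta)\qquad\text{and}\qquad\Gamma^{-1}(\Gamma(x^\circ)+z-\zeta).$$
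Its $\phi$-sum is $2\Gamma(x^\circ)+2z$. Each of the two vectors has density at most $n!(2\rho)^{-n}$. So the intensity of the block satisfies $\iota_z\le\beta\cdot\mathrm{Leb}$, for some $\beta\ge1$ depending only on $n$. Set $a_0=\beta/\rho$.

Let $J=\lfloor D/\beta\rfloor\ge D/(2\beta)$. The measure $\lambda'=\lambda-J\iota_0$ is nonnegative and has mass $N-2nJ$. Take a stratified sample from it, with $\phi$-sum $\lambda'(\phi)+\varepsilon$ and $|\varepsilon|\le S^n$. Given this sample, add $J$ blocks with $z=(y-\varepsilon)/(2J)$. The hypothesis on $D$ ensures $|z|\le\rho$.

The total $\phi$-sum is $\lambda(\phi)+y$. The total intensity is at most $\lambda'+D\cdot\mathrm{Leb}\le2\lambda$. ∎

This construction is measurable in $(\lambda,y)$, so it can be applied conditionally.

**Lemma 13 (Short Support).** *Let $\pi$ be a law on $[0,S]$ with $S\ge1$ and $\pi\ge\frac13\mathrm{Leb}$. If $m\ge18a_0S^n$, then $\pi$ is $m$-mixable to degree $n$.*

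*Proof.* Let $\mathcal D$ be the compact set of $m$-tuples in $[0,S]$ with $\phi$-sum $m\pi(\phi)$. The intensities of random elements of $\mathcal D$ form a convex, weak-$*$ compact set. Suppose that $m\pi$ is not in this set. By the Hahn–Banach theorem, some continuous $\psi$ satisfies
$$\sum_i\psi(x_i)>m\pi(\psi)\qquad\text{for all }(x_1,\dots,x_m)\in\mathcal D.\tag{6}$$
Subtracting a polynomial of degree at most $n$ from $\psi$ preserves (6).

Define $V(u)=\min\{\nu(\psi):\nu\text{ is a law on }[0,S],\ \nu(\phi)=u\}$. This function is convex on the convex hull of $\phi([0,S])$. The point $\pi(\phi)$ is interior to that hull, since no nonzero polynomial vanishes $\pi$-almost everywhere. Let $\ell$ be an affine function supporting $V$ at $\pi(\phi)$, and let $\nu$ attain the minimum there. Then $\ell\circ\phi\le\psi$, with equality $\nu$-almost everywhere. Replacing $\psi$ by $\psi-\ell\circ\phi$, we may assume that
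$$\psi\ge0,\qquad\nu(\psi)=0,\qquad\nu(\phi)=\pi(\phi).$$

Let $N=\lfloor m/2\rfloor$. Take a stratified sample from $(m-N)\nu$, and let $\varepsilon$ be the error in its $\phi$-sum. Add $N$ points by Lemma 12, with $\lambda=N\pi$ and $y=-\varepsilon$. The lemma applies because $N/3\ge m/9\ge2a_0S^n$.

The resulting tuple lies in $\mathcal D$ and satisfies $\mathbb E\sum_i\psi(x_i)\le2N\pi(\psi)\le m\pi(\psi)$. This contradicts (6). ∎

*Proof of Theorem 4. Step 1 (impossibility).* Suppose that $\mu_T$ is $m$-mixable. Almost surely,
$$Q(X_1)\le\sum_iQ(X_i)=m\mu_T(Q)\le\frac{t_m^n}{1-e^{-T}}.$$
The variable $X_1$ takes values arbitrarily close to $T$. Hence $(T-b)_+(1-e^{-T})\le t_m$, which gives $T\le t_m+b+1$.

*Step 2 (companions for a large node).* Put $t=t_m$, $T=t-a\ln m$ and $S=4\ln m$. We choose $a\ge b+1$ below, and take $m$ large enough that $b+1\le S<T$. The constants in this step do not depend on $a$.

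Both $\mu_S(\phi)$ and $\mu_T(\phi)$ equal $\mu(\phi)+O(1/m)$. Let $\tilde\mu$ be the convolution of $\mu_*$ with the uniform law on $[0,1/m]$. Then
$$\tilde\mu\le Cm\,\mu_S,\qquad\tilde\mu(\phi)=\mu(\phi)-\kappa_Le_n+O(1/m).$$
For $x\in(S,T]$, set $\vartheta=(x/t)^n$ and
$$\lambda_x=(m-1)\big(\vartheta\tilde\mu+(1-\vartheta)\mu_S\big),\qquad y_x=m\mu_T(\phi)-\phi(x)-\lambda_x(\phi).$$
Since $m\vartheta\kappa_L=x^n$, we have $\lambda_x(\phi)=m\mu(\phi)-x^ne_n+O(1)$. The top coordinate of $\phi(x)$ therefore cancels in $y_x$, and $|y_x|\le Ct^{n-1}$. Also $S^n\le4t^{n-1}\ln m$.

On the other hand, $1-\vartheta\ge1-T/t=a(\ln m)/t$. Therefore $\lambda_x\ge c\,a\,t^{n-1}(\ln m)\cdot\mathrm{Leb}$. For $a$ large in terms of $n$, Lemma 12 applies. It gives $m-1$ companions in $[0,S]$ whose $\phi$-sum together with $x$ is exactly $m\mu_T(\phi)$. Their intensity is at most $2\lambda_x\le Cm^2\mu_S$.

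*Step 3 (the remaining mass).* Draw $x$ from $\mu_T$ conditioned on $(S,T]$, and add its companions. Let $m\pi_1$ be the intensity of this tuple. Put $\tau=m\,\mu_T((S,T])\le me^{-S}=m^{-3}$.

On $(S,T]$, the measure $\tau\pi_1$ equals $\mu_T$. On $[0,S]$, it is at most $Cm^{-2}\mu_S$, while $\mu_T=(1-\tau/m)\mu_S$ there. Hence, for large $m$,
$$\pi_0=\frac{\mu_T-\tau\pi_1}{1-\tau}$$
is a law on $[0,S]$ with $\pi_0\ge(1-Cm^{-2})\mu_S\ge\frac13\mathrm{Leb}$ and $\pi_0(\phi)=\mu_T(\phi)$.

Since $S^n=o(m)$, Lemma 13 applies to $\pi_0$. Use its coupling with probability $1-\tau$, and use the tail tuple otherwise. The intensity is $m\mu_T$, and the $\phi$-sum is always $m\mu_T(\phi)$. ∎

## C Proof of Theorem 5 (Optimal Averaging)

*Part (i).* For large $m$, let $T=t_m-a\ln m$. With probability $1-e^{-T}$, use the coupling of Theorem 4. Otherwise set every coordinate equal to $T+E$, where $E\sim\mu$. Each coordinate has law $\mu$. With equal weights,
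$$\delta\le CT^{2n}e^{-T}\le Cm^{a+2}e^{-t_m}.$$
For bounded $m$, independent coordinates satisfy the last bound with a larger $C$.

Put $m_1=\lceil(2\ln k)^n/\kappa_L\rceil$. For $m\le m_1$, Corollary 2 proves the claim, because $m\le C(\ln k)^n$. At $m=m_1$ it gives error at most $C(\ln k)^{4L}/k^2$. For $m>m_1$, average $\lfloor m/m_1\rfloor$ independent copies of the $m_1$-ensemble. Each copy has mean $\bar f$, so the error is divided by $\lfloor m/m_1\rfloor\ge m/(2m_1)$.

*Part (ii), Step 1 (the relay network).* A token has the form $(1,u^0,\dots,u^L)$, with blocks in $\mathbb R^k$. Demonstration $j$ starts with $u^0=e_j$ and all other blocks zero. The query starts with all blocks zero. In every layer, $W_Q$ and $W_K$ project onto the constant coordinate, so all scores equal $1$. In layer $l$, the matrix $W_V$ copies block $l-1$ into block $l$.

Let $\nu_p$ be the law of $Y_{p,k+1}$. By Lemma 9, coordinate $j$ of block $r+1$ of $f(\sigma)$ is $\nu_{\sigma^{-1}(j)}(x^r)/((k+1)r!)$. Put
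$$\pi_j=\sum_iw_i\,\nu_{\sigma_i^{-1}(j)},\qquad\bar\nu=\frac1k\sum_{p\le k}\nu_p.$$
For any real weights summing to one,
$$\|F-\bar f\|^2=\frac1{(k+1)^2}\sum_{j=1}^k\sum_{r=1}^n\frac{\big(\pi_j(x^r)-\bar\nu(x^r)\big)^2}{(r!)^2}.\tag{7}$$
By Cauchy–Schwarz, this is at least $ck^{-2}\sum_j(\pi_j(Q)-\bar\nu(Q))^2$.

*Step 2 (early slots cannot be offset).* Lemma 9 gives $\sum_{p\le k+1}\nu_p=(k+1)\mu$. Since $m\le k$, it follows that $\bar\nu(Q)\le\kappa_L+\kappa_L/m$.

Now let the weights be nonnegative, and pick $i$ with $w_i\ge1/m$. Put $b'=b+\kappa_L+1$, and consider a slot $p\le ke^{-t_m-b'}$. Then $\mathbb EY_{p,k+1}\ge\ln(k/p)\ge t_m+b'$. Jensen's inequality for $(x-b)_+^n$ gives
$$\nu_p(Q)\ge(t_m+\kappa_L+1)^n\ge m\kappa_L+\kappa_L+1.$$
Because $Q\ge0$ on $[0,\infty)$, the demonstration $j=\sigma_i(p)$ has $\pi_j(Q)\ge\nu_p(Q)/m\ge\bar\nu(Q)+1/m$. Summing over these slots gives
$$\|F-\bar f\|^2\ge\frac{c\,\lfloor ke^{-t_m-b'}\rfloor}{m^2k^2}.\tag{8}$$

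*Step 3 (a second network).* Change the first layer so that $W_Q$ and $W_K$ project onto block $0$. Keep the second layer, and set $W_V=0$ afterwards. Slot $p\le k$ now receives $e_{\sigma(p)}/p$ in block $1$, and the query receives zero. Block $2$ of the output is therefore
$$g(\sigma)=\frac1{k+1}\sum_{p\le k}\frac{e_{\sigma(p)}}p.$$
These vectors have nonnegative entries and squared norm at least $(k+1)^{-2}$. Their mean $\bar g$ satisfies $\langle g(\sigma),\bar g\rangle=\|\bar g\|^2=H_k^2/(k(k+1)^2)$. For nonnegative weights,
$$\|F-\bar f\|^2\ge\sum_iw_i^2\|g(\sigma_i)\|^2-\|\bar g\|^2\ge\frac1{(k+1)^2}\Big(\frac1m-\frac{H_k^2}k\Big)\ge\frac1{2m(k+1)^2}.\tag{9}$$

If the integer part in (8) is nonzero, then (8) is at least $ce^{-t_m}/(m^2k)$. Otherwise $e^{-t_m}/(m^2k)\le C/(mk^2)$, and (9) covers both terms. In either case, one of the two networks satisfies the claimed bound. ∎

*Proof of Remark 1.* In the relay network, make each block a scalar and replace the $e_j$ by independent random signs. Each block of $F-\bar f$ becomes its inner product with the sign vector. A blind ensemble is independent of the signs, so its expected squared error is unchanged. Some choice of signs therefore inherits each lower bound proved for the relay network. ∎

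*Proof of Remark 2.* Slot-dependent features can produce $f(\sigma)=\frac1k\sum_pe_p\otimes e_{\sigma(p)}$. Here $\|f(\sigma)\|^2=1/k$ and $\langle f(\sigma),\bar f\rangle=\|\bar f\|^2=1/k^2$. The first inequality in (9) gives the claim. ∎

## D Proof of Theorem 7 (Real Weights)

### D.1 Construction with $2L+1$ Orderings

One ordering receives weight $1$. Two groups of $L$ orderings receive opposite weights, and their difference cancels the moment error of the first ordering.

*Step 1 (the error as a difference).* Let $X_0\sim\mu$. Cut $[0,\infty)$ into $k$ intervals of equal $\mu$-mass, and let $I$ be the index of the interval containing $X_0$. Put $y_p=\mathbb E[\phi(X_0)\mid I=p]-\mu(\phi)$. Then
$$\sum_py_p=0,\qquad|y_p|\le C(\ln k)^n,\qquad\mathbb E|\phi(X_0)-\mu(\phi)-y_I|^2\le\frac{C(\ln k)^{2n}}k.\tag{10}$$
Indeed, the oscillations of $x^r$ on the bounded intervals sum to $(\ln k)^r$. On the last interval, $X_0-\ln k$ has law $\mu$.

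By the Steinitz lemma, vectors that sum to zero in an $n$-dimensional normed space can be ordered so that every partial sum has norm at most $n$ times the largest norm (Grinberg & Sevast'yanov, 1980). Order the $y_p$ in this way. Let $s_p^-$ and $s_p^+$ be the partial sums just before and just after $y_p$. Then $s_I^+-s_I^-=y_I$. The first and last partial sums are both zero, so $s_I^+$ and $s_I^-$ have the same law.

*Step 2 (moving $n$ priorities).* On $\Omega=\{0<x_1<\dots<x_n\}$, the map $\Gamma$ from Lemma 12 has nonzero Jacobian and is injective by Newton's identities. It is thus a diffeomorphism onto an open set.

A sorted exponential sample has density $q(x)=n!\,e^{-\sum_ix_i}$ on $\Omega$. Fix a compact set $\Omega_0\subset\Omega$ of probability greater than $n/(n+1)$. Let $\zeta$ be such a sample conditioned on $\Omega_0$, independent of $X_0$.

For small $z$, the map $\Theta_z(x)=\Gamma^{-1}(\Gamma(x)+z)$ is defined and injective on $\Omega_0$. It tends to the identity in $C^1$ as $z\to0$. So there is $\rho=\rho(n)>0$ such that $\Theta_z(\zeta)$ has density at most $(1+1/n)q$ whenever $|z|\le\rho$. The intensity of its $n$ coordinates is then at most $(n+1)\mu=L\mu$.

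*Step 3 (restoring the marginals).* Put $\omega=\max_p|s_p^\pm|/\rho\le C(\ln k)^n$. The two tuples $\Theta_{s_I^\pm/\omega}(\zeta)$ have the same law, and hence the same intensity $\iota\le L\mu$. The measure $L\mu-\iota$ has mass one. Draw one point from it, append that same point to both tuples, and shuffle each tuple uniformly.

We obtain $L$-tuples $X^+$ and $X^-$ in which every coordinate has law $\mu$, and
$$\sum_i\phi(X_i^+)-\sum_i\phi(X_i^-)=y_I/\omega.$$
Give weight $1$ to $X_0$, weight $-\omega$ to each $X_i^+$, and weight $\omega$ to each $X_i^-$. The weights sum to one, and the weighted $\phi$-sum is $\phi(X_0)-y_I$. By (10), $\delta\le C(\ln k)^{2n}/k$. Corollary 2 now proves part (i). ∎

### D.2 Lower Bound for $L-1$ Orderings

Use the relay network, and suppose that the claim fails. Then, along a sequence $k\to\infty$, there are ensembles of exactly $n$ orderings (allowing zero weights) with $k\|F-\bar f\|^2\to0$. The weights may be unbounded, so we work with divided differences.

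*Step 1 (smooth slot moments).* Write $\hat\phi(x)=(1,x,\dots,x^n)$. The $r$-th cumulant of $Y_{p,k+1}$ is
$$(r-1)!\sum_{i\ge0}\big[(p+i)^{-r}-(k+2+i)^{-r}\big].$$
This expression is holomorphic on $\operatorname{Re}p>0$. At $p=ku$, it converges to $-\ln u$ for $r=1$ and to zero for $r\ge2$, locally uniformly on $\operatorname{Re}u>0$. Moments are polynomials in cumulants. So there are smooth maps $\hat\phi_k:\mathbb R\to\mathbb R^{n+1}$ with $\hat\phi_k(\ln(k/p))=\nu_p(\hat\phi)$, and $\hat\phi_k\to\hat\phi$ locally uniformly with all derivatives. Also $\bar\nu(\hat\phi)\to\mu(\hat\phi)$.

*Step 2 (a limiting coupling).* Put $x_i(j)=\ln(k/\sigma_i^{-1}(j))$. By (7),
$$\frac1k\sum_j\Big\|\sum_iw_i\hat\phi_k(x_i(j))-\mu(\hat\phi)\Big\|^2\longrightarrow0.\tag{11}$$
The empirical law of the vectors $x(j)\in[0,\infty)^n$ has marginals converging to $\mu$. Pass to a subsequence along which it converges weakly to a law $\Pi$. We may also assume that $\sum_{i\in J}w_i$ has a limit $w_J^*\in[-\infty,\infty]$ for every $J\subseteq\{1,\dots,n\}$.

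Fix $x$ in the support of $\Pi$. Every neighborhood of $x$ contains a fraction of the $x(j)$ that stays bounded away from zero. By (11), we can choose demonstrations $j_k$ such that
$$x(j_k)\to x,\qquad\sum_iw_i\hat\phi_k(x_i(j_k))\to\mu(\hat\phi).$$

*Step 3 (the limiting quadrature rule).* Partition the indices into clusters $J$ on which $x_i$ takes a common value $a_J$, with distinct values for distinct clusters. Newton's interpolation formula writes $\sum_{i\in J}w_i\hat\phi_k(x_i(j_k))$ as a combination of divided differences of orders $0,\dots,|J|-1$. Repeated nodes are allowed, and the order-zero coefficient is $\sum_{i\in J}w_i$.

By Step 1, these divided differences converge to the vectors $\hat\phi^{(s)}(a_J)/s!$. Over all clusters there are $n$ such vectors, and they are linearly independent by Hermite interpolation. The coefficients therefore converge, giving
$$\mu(\hat\phi)=\sum_J\sum_{s=0}^{d_J}\beta_{J,s}\,\hat\phi^{(s)}(a_J),\qquad\beta_{J,0}=w_J^*,\quad\beta_{J,d_J}\ne0,\quad d_J<|J|.\tag{12}$$
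Clusters whose coefficients all vanish are omitted. At least one cluster remains, since $\mu(\hat\phi)\ne0$.

*Step 4 (there are only countably many such rules).* Fix the remaining clusters and the orders $d_J$. There are finitely many choices, and each fixes the numbers $\beta_{J,0}$. Regard the right side of (12) as a function of the unknowns $a_J,\beta_{J,1},\dots,\beta_{J,d_J}$.

Because $\beta_{J,d_J}\ne0$, its partial derivatives span the same space as the vectors $\hat\phi^{(s)}(a_J)$ with $1\le s\le d_J+1$. There are $\sum_J(d_J+1)\le n$ of these, one for each unknown. They are linearly independent by Hermite interpolation for polynomials of degree at most $n-1$. Every solution of (12) with distinct $a_J$ is thus isolated, so there are only countably many.

Consequently, there is a countable set $Z$ such that every $x$ in the support of $\Pi$ has a coordinate in $Z$. But every marginal of $\Pi$ is $\mu$, so this event has probability zero. The contradiction proves part (ii). ∎
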